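# Uniform limit theory for robust conditional Weibull-type estimation

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the local minimum density power divergence estimator of a conditional Weibull-tail coefficient, with tuning parameter $\alpha>0$, uniformly in the covariate. Let $h$ be the bandwidth, $p$ the dimension, $k$ the effective number of exceedances per window and $L=\ln(1/h^p)$. We assume a smooth kernel, a Hölder covariate density, $nh^p/(k+L)\to\infty$, and excesses within Kolmogorov distance $\delta_n\to0$ of a locally stable Weibull model. This allows for outliers and data-driven thresholds. The estimator is then uniformly consistent if and only if $k/L\to\infty$. Throughout that range, if $\sqrt{kL}\,\delta_n\to0$ and $L=O(\ln(nh^p/k))$, the maximum of a saddlepoint transform of the error has a Gumbel limit, which gives asymptotically exact simultaneous confidence bands. Unless a skewness constant vanishes, the usual Gaussian calibration is correct if and only if $k/L^3\to\infty$. We also remove from the known pointwise normality theorem the condition that limited its rate to $o(\ln n)$.

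**Keywords** Weibull-type distribution · Density power divergence · Local estimation · Simultaneous confidence band · Saddlepoint approximation

## 1 Introduction

Tail parameters are estimated from a few large observations, so a few outliers can decide the result. A covariate adds to the difficulty. One estimate is computed in each of many windows, and a single bad window invalidates a statement about the whole curve.

We consider a response $Y$ whose survival function given $X=x\in\mathbb R^p$ is of Weibull type,

$$\bar F(y;x)=\exp\{-y^{1/\theta(x)}\ell_F(y;x)\},\qquad y>0, \tag{1}$$

with $\ell_F(\cdot;x)$ slowly varying. Goegebeur et al. (2015a), hereafter GGR, estimated $\theta(x)$ by a local version of the minimum density power divergence (MDPD) method of Basu et al. (1998). Their main result, Theorem 3, is asymptotic normality at one point $x$, for a deterministic threshold and data without outliers. It requires $\sqrt k=o(c_n)$, where $k$ is the effective number of exceedances and $c_n\le\ln n$ is minus the logarithm of the exceedance probability. GGR left uniform consistency and the behaviour of the estimator as a process as open problems.

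The limit theorems of de Wet et al. (2016) and Gardes and Girard (2016) for model (1) are also pointwise. For Pareto-type tails, uniform consistency is due to Gardes and Stupfler (2014) and Goegebeur et al. (2015b). Li and Peng (2026) give a uniform rate and a Gaussian approximation for time-varying tails. We know of no uniform limit law for model (1).

The standard route to such a law is a Gaussian approximation (Bickel and Rosenblatt 1973; Chernozhukov et al. 2014). For polynomial bandwidths it needs the local sample size to exceed a high power of $\ln n$. Here the bias typically decays like a power of $1/\ln n$, which forces $k$ to be a small power of $\ln n$. We therefore work outside the Gaussian range. With $L=\ln(1/h^p)$, $\alpha>0$ and the regularity conditions of Sect. 2, we prove the following.

- Uniform consistency holds if and only if $k/L\to\infty$ (Theorem 1).
- GGR's Theorem 3 holds without the condition $\sqrt k=o(c_n)$, and extends to contaminated data and random thresholds (Theorem 2).
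- As soon as $k/L\to\infty$, the extremes of the error process have an explicit limit law, provided the model error is $o(1/\sqrt{kL})$ and $L=O(c_n)$ (Theorem 3). This yields asymptotically exact bands, which tolerate $o(\sqrt{k/L})$ expected outliers in every window.
- In the same setting, bands with Gaussian calibration have coverage tending to zero when $k=o(L^3)$, apart from finitely many $\alpha$ (Corollary 2).

Several ideas come from elsewhere. Saddlepoint statistics for M-estimators were proposed by Robinson et al. (2003). Maxima of smoothed Poisson and nearly Gaussian fields were approximated by exponential tilting in Rabinowitz and Siegmund (1997), Nardi et al. (2008) and Chan (2009). Our Lemma 3 belongs to that line of work and uses a lattice as in Pickands (1969). We prove it in the range needed here. The threshold $k\asymp L$ is the phenomenon of Erdős and Rényi (1970), and a cubic-logarithmic threshold appears for maxima of Poisson variables in Anderson et al. (1997).

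Section 2 defines the estimator and states the results. Section 3 verifies the main assumption for contaminated Weibull-type data with a data-driven threshold. Section 4 concludes, and all proofs are in the Appendix.

## 2 Construction and asymptotic properties

For each $n$, let $(X_i,Y_i)$, $i\le n$, be i.i.d. in $\mathbb R^p\times\mathbb R_+$. The covariate has density $f$. The conditional survival function $\bar F_n(\cdot;x)$ of the response may depend on $n$, which leaves room for contamination. We write $\mathcal X=[0,1]^p$ and use the maximum norm $\|\cdot\|$. Let $h\to0$ and $k\to\infty$ with $nh^p/(k+L)\to\infty$, and put

$$L=\ln(1/h^p),\qquad c_n(x)=\ln\{nh^pf(x)/k\},\qquad \bar c_n=\ln(nh^p/k).$$

The model for relative excesses has survival function $\bar G(y;c,\theta)=\exp\{-c(y^{1/\theta}-1)\}$ and density $g(y;c,\theta)$ on $(1,\infty)$. Given a possibly random threshold $u_n(x)>0$, let

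$$Z_i=\frac{Y_i}{u_n(x)},\qquad K_i=K\Big(\frac{x-X_i}{h}\Big),\qquad \hat c_n(x)=\ln\frac{\sum_iK_i}{\sum_iK_i\mathbb 1_{\{Z_i>1\}}}.$$

Fix $\alpha>0$ and a compact interval $\Theta\subset(0,\infty)$. GGR's estimator $\hat\theta_n(x)$ is a minimizer over $\Theta$ of

$$\sum_{i=1}^nK_i\mathbb 1_{\{Z_i>1\}}\Big\{\int_1^\infty g^{1+\alpha}(y;\hat c_n(x),\theta)\,dy-\Big(1+\frac1\alpha\Big)g^\alpha(Z_i;\hat c_n(x),\theta)\Big\}. \tag{2}$$

It is defined arbitrarily when (2) is not defined. Outer probability is used where measurability is in doubt.

**Assumption ($\mathcal F$)** On a compact cube $\mathcal X^+$ containing $\mathcal X$ in its interior, $f$ is positive and Hölder continuous with exponent $\eta\in(0,1]$.

**Assumption ($\mathcal K$)** $K$ is a probability density with support $\Omega\subset[-1,1]^p$ and with a Lipschitz gradient on $\mathbb R^p$.

The bi-quadratic kernel used by GGR satisfies ($\mathcal K$). One further condition covers the tail bias, the variation in $x$, the outliers and the threshold.

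**Assumption ($\mathcal W$)** There are deterministic functions $\theta_n$ on $\mathcal X$, with values in a fixed compact subset of the interior of $\Theta$, and numbers $\delta_n\to0$ with $\delta_n\ge h^\eta$, such that $|\theta_n(x)-\theta_n(x')|\le\delta_n$ for $\|x-x'\|\le h$. Moreover, with probability tending to one,

$$\big|e^{c_n(x')}\bar F_n(yu_n(x);x')-\bar G(y;c_n(x),\theta_n(x))\big|\le\delta_n$$

for all $x\in\mathcal X$, $x'\in x-h\Omega$ and $y\ge1$.

The target $\theta_n$ can be $\theta$ itself, or the local coefficient described in Sect. 3.

To describe the score, let $\gamma\ge0$ stand for $1/c$, with $\gamma=0$ defined by continuity. For $v\ge0$ put

$$e_\gamma(v)=\frac{e^{\gamma v}-1}{\gamma},\qquad q_\gamma(v)=e^{\gamma v-e_\gamma(v)},\qquad \phi(v;\theta,\gamma)=\{v(e^{\gamma v}-\gamma)-1\}\{e^{-\theta\gamma v}q_\gamma(v)\}^\alpha,$$

and $\psi=\phi-\int_0^\infty\phi\,q_\gamma\,dv$. If $Z$ has density $g$, then $c\ln Z/\theta$ has density $q_{1/c}$. Direct differentiation shows that the derivative of (2) is a negative multiple of

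$$\sum_{i=1}^nK_i\mathbb 1_{\{Z_i>1\}}\,\psi\big(\hat c_n(x)\ln Z_i/\theta;\,\theta,\,1/\hat c_n(x)\big). \tag{3}$$

For $\omega=(\theta,\gamma)$, $t>0$ and $0<a<1$, define

$$v_\gamma(a)=\gamma^{-1}\ln(1-\gamma\ln a),\qquad \xi_{t,\omega}(a)=\psi(v_\gamma(a)/t;\,t\theta,\gamma),$$

and set $\xi_{t,\omega}=0$ on $[1,\infty)$. This is the score at $t\theta$ when the true value is $\theta$, written on the probability scale.

Let $\kappa_j=\int K^j$ and $m_j(t;\omega)=\int\xi_{t,\omega}^j$. For $\gamma=0$ these moments do not depend on $\theta$, and we write $m_j(t)$. The symbols $m_j,m_j',m_j''$ denote values and derivatives at $t=1$, $\gamma=0$. For bounded $\xi$ on $(0,2)$ put

$$\Lambda_\xi(s)=\iint\big(e^{sK(y)\xi(a)}-1\big)\,da\,dy,\qquad J(\xi,\mu)=\sup_{s\in\mathbb R}\{s\mu-\Lambda_\xi(s)\}.$$

The saddlepoint transform is $I(t;\omega)=J(\xi_{t,\omega},0)$.

**Lemma 1** *Let $(t,\theta)$ range over a compact subset of $(0,\infty)^2$ and $\gamma$ over $[0,1/2]$.*

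*(i) The functions $\xi_{t,\omega}$ and $\partial_t\xi_{t,\omega}$ are uniformly bounded, have uniformly bounded variation, and are Lipschitz in $(t,\omega)$ for the supremum norm.*

*(ii) We have $m_1(1;\omega)=0$ and*

$$m_1(t)=\frac{(1-t)\{(1+\alpha+\alpha^2)t+\alpha^3\}}{(1+\alpha)^2(t+\alpha)^2}.$$

*(iii) For small $\gamma$, $I$ is bounded away from zero outside any neighbourhood of $t=1$. Near $t=1$ we have $I=(t-1)^2I_2$, where $I_2$ is smooth in $(t,\omega)$ and, as $t\to1$ and $\gamma\to0$,*

$$I_2(t;\omega)=\frac{1-(\chi+o(1))(t-1)}{2\sigma^2(\omega)}.$$

*Here*

$$\sigma^2(\omega)=\frac{\kappa_2m_2(1;\omega)}{\{\partial_tm_1(1;\omega)\}^2},\qquad \chi=\frac{m_2'}{m_2}-\frac{m_1''}{m_1'}-\frac{\kappa_3m_3m_1'}{3\kappa_2^2m_2^2}.$$

At $\gamma=0$, $\sigma^2(\omega)$ reduces to the variance factor found by GGR,

$$\sigma^2=\kappa_2\,\frac{(1+\alpha)^2(1+4\alpha+9\alpha^2+14\alpha^3+13\alpha^4+8\alpha^5+4\alpha^6)}{(1+\alpha^2)^2(1+2\alpha)^3}.$$

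The skewness constant $\chi$ is rational in $\alpha$ and equals $2\kappa_3/(3\kappa_2^2)>0$ at $\alpha=0$. For a given kernel it therefore vanishes for at most finitely many $\alpha$.

We next compare local sums with a stationary field. Let $\Pi$ be a Poisson process of intensity $k$ on $\mathbb R^p\times(0,2)$, and define

$$S[\xi](y)=\frac1k\sum_{(T,U)\in\Pi}K(y-T)\xi(U),\qquad R[\xi](x)=\frac1k\sum_{i=1}^nK_i\mathbb 1_{\{Z_i>1\}}\,\xi\big(\bar G(Z_i;c_n(x),\theta_n(x))\big).$$

For $\xi$ of bounded variation on $(0,\infty)$, define the brackets

$$\xi^{+\epsilon}(a)=\sup_{|a'-a|\le\epsilon}\xi(a')+\epsilon,\qquad \xi^{-\epsilon}(a)=\inf_{|a'-a|\le\epsilon}\xi(a')-\epsilon,\qquad 0<a<2.$$

With $\mathrm{TV}$ denoting total variation, they satisfy

$$\int_0^2(\xi^{+\epsilon}-\xi^{-\epsilon})\le2\epsilon\,\mathrm{TV}(\xi)+4\epsilon. \tag{4}$$

**Lemma 2** *Assume ($\mathcal F$), ($\mathcal K$) and ($\mathcal W$). The sample and $\Pi$ can be coupled so that, with probability tending to one,*

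$$S[\xi^{-\epsilon}](x/h)\le R[\tilde\xi](x)\le S[\xi^{+\epsilon}](x/h)$$

*for all $x\in\mathcal X$, all $\epsilon\ge\delta_n$, and all $\xi,\tilde\xi$ of bounded variation that vanish on $[1,\infty)$ and satisfy $\|\xi-\tilde\xi\|_\infty\le\epsilon$.*

Our first theorem locates the boundary of uniform consistency.

**Theorem 1** *Assume ($\mathcal F$), ($\mathcal K$) and ($\mathcal W$).*

*(i) If $k/L\to\infty$, then with probability tending to one, $\hat\theta_n(x)$ is the only zero of (3) in $\Theta$ for every $x\in\mathcal X$, and*

$$\sup_{\mathcal X}|\hat\theta_n-\theta_n|=O_{\mathbb P}\big(\sqrt{L/k}+\delta_n\big).$$

*(ii) If $k=O(L)$, then $\mathbb P(\sup_{\mathcal X}|\hat\theta_n-\theta_n|>\epsilon)\to1$ for some $\epsilon>0$.*

*Hence $\sup_{\mathcal X}|\hat\theta_n-\theta_n|\to0$ in probability if and only if $k/L\to\infty$.*

For comparison with GGR we recall their two conditions at a fixed $x$. Write the quantile of $F(\cdot;x)$ of order $1-e^{-t}$ as $V(t;x)=t^{\theta(x)}\ell(t;x)$.

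**Assumption ($\mathcal R$)** For some $\rho<0$ and $b(t;x)\to0$, uniformly in $\lambda\ge1$ as $t\to\infty$,

$$\ln\frac{\ell(\lambda t;x)}{\ell(t;x)}=b(t;x)D_\rho(\lambda)(1+o(1)),\qquad D_\rho(\lambda)=\int_1^\lambda s^{\rho-1}ds.$$

**Assumption ($\mathcal M$)** With $Z=Y/u_n$ and $\theta=\theta(x)$, let

$$M(x')=\mathbb E\big[\bar G(Z;c_n(x),\theta)^aZ^\beta(\ln Z)^r\mathbb 1_{\{Z>1\}}\mid X=x'\big].$$

Then $\Phi_n:=\sup|M(x')/M(x)-1|\to0$. The supremum is over $x'\in x-h\Omega$ and the following triples $(a,\beta,r)$: $(a,0,0)$ with $a$ in some interval $[0,a_0]$, $a_0>0$, and $(\alpha,\beta_0,0)$, $(\alpha,\beta_0,1)$, $(\alpha,\beta_0+1/\theta,1)$, where $\beta_0=\alpha/\theta-\alpha$.

GGR take the supremum over a larger set of exponents.

**Theorem 2** *Fix $x$. Let $f$ be positive and Hölder with exponent $\eta$ near $x$, let $K$ be any bounded density supported in $[-1,1]^p$, and let $h\to0$, $k\to\infty$ and $nh^p/k\to\infty$.*

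*(a) If ($\mathcal W$) holds with $\{x\}$ in place of $\mathcal X$ and $\sqrt k\,\delta_n\to0$, then*

$$\sqrt k\,\{\hat\theta_n(x)/\theta_n(x)-1\}\rightsquigarrow N(0,\sigma^2).$$

*(b) Let $F_n=F$ satisfy (1), ($\mathcal R$) and ($\mathcal M$), with $\theta(x)$ interior to $\Theta$. Let $u_n\to\infty$ be deterministic and $k=nh^pf(x)\bar F(u_n;x)$. If $\sqrt k\,b(c_n(x);x)\to\lambda$ and $\sqrt k\,(h^\eta+\Phi_n)\to0$, then*

$$\sqrt k\,\{\hat\theta_n(x)-\theta(x)\}\rightsquigarrow N(\lambda,\theta^2(x)\sigma^2).$$

Part (b) is GGR's Theorem 3 for $\alpha>0$, without the condition $\sqrt k=o(c_n)$. Our $k$ includes the factor $f(x)$, which appears in their Theorem 2 and is needed here too. The condition can be dropped because the score is exactly centred under $G$ for every $c$.

For the uniform limit law, put

$$\Gamma=\kappa_2^{-1}\int\nabla K\,\nabla K^\top,\qquad C_K=\frac{\sqrt{\det\Gamma}}{2\pi^{(p+1)/2}},\qquad d_n=L+\frac{p-1}{2}\ln L+\ln(2C_K).$$

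The matrix $\Gamma$ is positive definite because $K$ has compact support.

**Lemma 3** *Assume ($\mathcal K$). Let $\xi_n$ be uniformly bounded functions on $(0,2)$ with $\liminf\int\xi_n^2>0$, and let $0<\mu_n-\int\xi_n\to0$. Suppose that $J_n:=kJ(\xi_n,\mu_n)\to\infty$ and $\ln k=O(J_n)$. Then for every fixed cube $D$, of volume $|D|$,*

$$\mathbb P\Big(\sup_DS[\xi_n]>\mu_n\Big)\sim|D|\,C_K\,J_n^{(p-1)/2}e^{-J_n}.$$

We measure the estimation error by

$$W_n(x;\theta)=k\,I\big(\hat\theta_n(x)/\theta;\ \theta,\ 1/\hat c_n(x)\big).$$

Write $W_n(x)=W_n(x;\theta_n(x))$ and $W_n^\pm(x)=W_n(x)\mathbb 1_{\{\pm(\hat\theta_n(x)-\theta_n(x))>0\}}$. The main result is the following.

**Theorem 3** *Assume ($\mathcal F$), ($\mathcal K$), ($\mathcal W$) and*

$$k/L\to\infty,\qquad\sqrt{kL}\,\delta_n\to0,\qquad L=O(\bar c_n).$$

*Then for all continuous functions $z_+,z_-$ on $\mathcal X$,*

$$\mathbb P\big(W_n^+\le d_n+z_+\text{ and }W_n^-\le d_n+z_-\text{ on }\mathcal X\big)\to\exp\Big\{-\frac12\int_{\mathcal X}\big(e^{-z_+(x)}+e^{-z_-(x)}\big)dx\Big\}.$$

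*In particular, $\mathbb P(\sup_{\mathcal X}W_n-d_n\le z)\to\exp(-e^{-z})$.*

Inverting the statistic gives the sets $\mathcal C_n(x)=\{\theta\in\Theta:W_n(x;\theta)\le d_n+z\}$, which involve no unknown quantity.

**Corollary 1** *Under the assumptions of Theorem 3, the following hold.*

*(i) With probability tending to one every $\mathcal C_n(x)$ is an interval, with endpoints $\hat\theta_n(x)\{1\pm(\sigma+o_{\mathbb P}(1))\sqrt{2L/k}\}$ uniformly in $x$. The probability that this band covers $\theta_n$ on $\mathcal X$ tends to $\exp(-e^{-z})$.*

*(ii) $\sqrt{k/(2L)}\,\sup_{\mathcal X}|\hat\theta_n/\theta_n-1|\to\sigma$ in probability.*

*(iii) If $\sqrt{2kL}\,(\theta_n/\theta_n^*-1)/\sigma$ converges uniformly to a continuous function $\lambda$, then the probability of covering $\theta_n^*$ tends to $\exp\{-e^{-z}\int_{\mathcal X}\cosh\lambda\}$.*

Part (iii) is the uniform counterpart of the bias $\lambda$ in Theorem 2(b). It shows that $\sqrt{kL}\,\delta_n\to0$ cannot be weakened to boundedness.

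Part (ii) also settles the question of weak convergence in $\ell^\infty(\mathcal X)$ under these assumptions. If $a_n(\hat\theta_n-\theta_n)$ has a tight limit, then $a_n=O(\sqrt{k/L})$, and by Theorem 2 the limit is zero.

Finally, consider the studentized statistic

$$W_n^*(x)=\frac{k\{\hat\theta_n(x)/\theta_n(x)-1\}^2}{2\sigma^2(\theta_n(x),1/\hat c_n(x))}.$$

**Corollary 2** *Under the assumptions of Theorem 3, let $L^3/k\to\nu\in[0,\infty]$. If $\nu<\infty$, then*

$$\mathbb P\big(\sup_{\mathcal X}W_n^*-d_n\le z\big)\to\exp\{-e^{-z}\cosh(\sigma\chi\sqrt{2\nu})\}.$$

*If $\nu=\infty$ and $\chi\ne0$, this probability tends to zero, also when the constant $\sigma^2$ is used in $W_n^*$.*

For $\chi\neq0$, the Gaussian calibration is thus correct if and only if $k/L^3\to\infty$. When $h$ is a power of $n$, this never happens in GGR's range $k=o(\ln^2n)$.

## 3 Choice of the threshold and examples

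We now derive ($\mathcal W$) from conditions on the uncontaminated law (1).

**Assumption ($\mathcal S$)** For $x\in\mathcal X^+$ and $t\ge t_0$, $\ell(t;x)$ is twice differentiable in $t$, and $b(t;x):=t\,\partial_t\ln\ell(t;x)$ satisfies $|b|+t|\partial_tb|\le\bar b(t)$. Here $\bar b$ is non-increasing, tends to zero and satisfies $\bar b(t-1)=O(\bar b(t))$. The functions $\theta$, $\ln\ell(t_0;\cdot)$ and $b(t;\cdot)$ are Hölder with exponent $\eta$, uniformly in $t$. The values of $\theta$ lie in the interior of $\Theta$.

The observed law need only satisfy $\sup_{y,x}|\bar F_n(y;x)-\bar F(y;x)|\le\varepsilon_n$. This includes every mixture $(1-\varepsilon_n)F+\varepsilon_n\check F_n$, whatever the dependence of $\check F_n$ on $x$ and $n$.

Choose an integer $j\ge2^pk$ and put $H=h(j/k)^{1/p}$. Let $u_n(x)$ be the $j$th largest response among the observations with $\|X_i-x\|\le H/2$.

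**Proposition 1** *Assume ($\mathcal F$), ($\mathcal K$) and ($\mathcal S$), and suppose that*

$$\delta_n^0:=\sqrt{L/j}+H^\eta\bar c_n\ln\bar c_n+\varepsilon_nnh^p/k+\bar b(\bar c_n)/\bar c_n\to0.$$

*Then ($\mathcal W$) holds with $\theta_n=\theta$ and $\delta_n=O(\delta_n^0+\bar b(\bar c_n))$. It also holds with the local coefficient $\theta_n(x)=\theta(x)+b(c_n(x);x)$ and $\delta_n=O(\delta_n^0)$.*

The local coefficient is the slope of the Weibull quantile plot at the threshold. For Theorem 1(i) the threshold may come from the estimation window itself, with $j=2^pk$.

For Theorem 3 take $j=\lceil kL^3\rceil$. The condition on the outliers is then $n\varepsilon_nh^p=o(\sqrt{k/L})$. Assuming this, Theorem 3 applies in the following cases, where $a_n\ll b_n$ means $a_n/b_n\to0$.

- Let $\bar b(t)=Ct^\rho$ with any $\rho<0$, and $h=(\ln n)^{-a}$ with $a\eta>1+|\rho|$. The band is asymptotically exact for $\theta$ when $\ln\ln n\ll k\ll(\ln n)^{2|\rho|}/\ln\ln n$.
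- Let $\bar b(t)=Ct^\rho$ and $h=n^{-a}$ with $0<ap<1$. The band is asymptotically exact for $\theta$ when $\ln n\ll k\ll(\ln n)^{2|\rho|-1}$, and for the local coefficient when $\ln n\ll k\ll(\ln n)^{2|\rho|+1}$. The latter range is never empty, and for $\rho\ge-1$ it lies entirely below $L^3$. The sample may contain $O(n^{ap})$ outliers on average.
- For the strict Weibull model, $\bar b=0$. One may take $h=n^{-a}$ and $k=n^{a'}$ with $0<a'<\min(2a\eta,1-ap)$. The band then shrinks at any polynomial rate with exponent below $\eta/(2\eta+p)$.

## 4 Conclusion and future work

The uniform behaviour of the local MDPD estimator has two thresholds. Uniform consistency starts when $k$ outgrows $L$, and so does the validity of the saddlepoint band. The Gaussian band generically needs $k$ to outgrow $L^3$.

The results are asymptotic, and we report no numerical study. They exclude the non-robust case $\alpha=0$ and require a vanishing fraction of outliers among the exceedances. For the limit law, our data-driven threshold uses a window wider than $h$ by a logarithmic factor. Limit laws for thresholds taken from the estimation window itself, and for non-smooth kernels, remain open.

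## Appendix

The letter $C$ denotes constants that may change from line to line. We put $\tau_n=\sqrt{L/k}$, $\omega_n(x)=(\theta_n(x),1/c_n(x))$, $\iota=\mathbb 1_{(0,1)}$ and $\xi_0=\xi_{1,(\theta,0)}$.

Besides Cramér's theorem, we use three standard facts.

- *Bernstein's inequality.* A centred Poisson integral, or a sum of independent centred variables, with variance $\varsigma^2$ and terms bounded by $B$, exceeds $z$ with probability at most $\exp\{-z^2/(2\varsigma^2+2Bz/3)\}$.
- *Poisson approximation* (Barbour and Hall 1984). The total variation distance between $\mathrm{Bin}(n,q)$ and $\mathrm{Poisson}(nq)$ is at most $q$.
- *Berry–Esseen bound* (Bentkus 2003). Suppose a sum of i.i.d. centred vectors in $\mathbb R^d$ has identity covariance. On convex sets, its law differs from the standard normal law by at most $C_d$ times the sum of the third absolute moments.

### Proof of Lemma 1

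Let $w=e_\gamma(v)=\int_0^ve^{\gamma s}ds$. Then $v\le w$, $e^{\gamma v}=1+\gamma w$ and $\partial_\gamma^je_\gamma(v)\le v^jw$. For $\gamma\le1/2$, every partial derivative of $\phi$ is therefore bounded by a polynomial in $w$ times $e^{-\alpha w/2}$, hence by $Ce^{-\alpha v/4}$. Likewise, the derivatives of $q_\gamma$ are bounded by $Ce^{-v/4}$.

The function $v_\gamma(a)$ is monotone in $a$. Differentiating $e_\gamma(v_\gamma(a))=-\ln a$ gives $|\partial_\gamma v_\gamma|\le v_\gamma^2/2$. Part (i) follows.

If $a$ is uniform, then $v_\gamma(a)$ has density $q_\gamma$, so $m_1(1;\omega)=0$. At $\gamma=0$ the score is $\psi_0(v)=(v-1)e^{-\alpha v}+\alpha/(1+\alpha)^2$. Integrating $\psi_0(v/t)e^{-v}$ gives (ii). In particular,

$$m_1'=-\frac{1+\alpha^2}{(1+\alpha)^3},\qquad m_2=\frac{1+4\alpha^2}{(1+2\alpha)^3}-\frac{\alpha^2}{(1+\alpha)^4}.$$

For (iii), let $\|\xi\|_\infty\le C$ and $\int\xi^2\ge1/C$, and let $\Delta=\mu-\int\xi$ be small. The function $\Lambda_\xi(s)=\sum_{j\ge1}\kappa_js^j\int\xi^j/j!$ is strictly convex. The supremum defining $J$ is attained at $s=\Delta/(\kappa_2\int\xi^2)+O(\Delta^2)$, and

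$$J(\xi,\mu)=\frac{\Delta^2}{2\kappa_2\int\xi^2}-\frac{\kappa_3\Delta^3\int\xi^3}{6(\kappa_2\int\xi^2)^3}+O(\Delta^4). \tag{5}$$

If $\tilde\xi$ and $\tilde\Delta$ satisfy the same conditions, comparing the two suprema at their maximizers gives

$$|J(\xi,\mu)-J(\tilde\xi,\mu)|\le C(|\Delta|+|\tilde\Delta|)\int|\xi-\tilde\xi|. \tag{6}$$

After the substitution $v=v_\gamma(a)$, the derivative bounds show that $\Lambda_{\xi_{t,\omega}}(s)$ is smooth in $(s,t,\omega)$ up to $\gamma=0$. By the implicit function theorem, $I$ is smooth near $t=1$, $\gamma=0$. Formula (5) with $\Delta=-m_1(t;\omega)$ gives the factorization and the expansion.

Away from $t=1$, $|m_1(t;\omega)|$ is bounded below for small $\gamma$, by (i) and (ii). Since $\Lambda_{\xi_{t,\omega}}(s)\le sm_1(t;\omega)+Cs^2$ for $|s|\le1$, so is $I$. □

### Proof of Lemma 2

Write $Y_i=\inf\{y:\bar F_n(y;X_i)\le U_i^0\}$, with uniform variables $U_i^0$ independent of the covariates. For $X_i\in\mathcal X^+$ put $U_i=e^{c_n(X_i)}U_i^0$. Then

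$$Y_i>y\iff U_i<e^{c_n(X_i)}\bar F_n(y;X_i). \tag{7}$$

On $(\mathcal X^+/h)\times(0,2)$, the pair $(X_i/h,U_i)$ has constant density $k/n$. It falls in this set with probability $O(k/(nh^p))\to0$. By Poisson approximation, these pairs can be made to coincide with the points of $\Pi$ in that set, with probability tending to one.

Suppose that the inequality in ($\mathcal W$) holds and that $K_i>0$. If $Z_i\le1$, then (7) gives $U_i\ge1-\delta_n$, and we put $A_i=\max(U_i,1)$. If $Z_i>1$, put $A_i=\bar G(Z_i;c_n(x),\theta_n(x))$. Applying (7) at $y=Y_i$ and as $y\uparrow Y_i$ gives $|A_i-U_i|\le\delta_n$.

In both cases $|A_i-U_i|\le\delta_n$, and $R[\tilde\xi](x)=k^{-1}\sum K_i\tilde\xi(A_i)$. Terms with $U_i\ge2$ vanish. For the others, $\xi^{-\epsilon}(U_i)\le\tilde\xi(A_i)\le\xi^{+\epsilon}(U_i)$. As $K\ge0$, summation proves the lemma. □

### Proof of Theorem 1

Put $N(x)=R[\iota](x)$ and $\hat f(x)=\sum_iK_i/(nh^p)$. Then

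$$\hat c_n(x)-c_n(x)=\ln\{\hat f(x)/f(x)\}-\ln N(x). \tag{8}$$

Let $t$ range over a compact interval containing all ratios of elements of $\Theta$, and define

$$\Psi_x(t,c)=\frac1k\sum_iK_i\mathbb 1_{\{Z_i>1\}}\,\psi\Big(\frac{c\ln Z_i}{t\theta_n(x)};\,t\theta_n(x),\frac1c\Big).$$

Thus (3) at $\theta=t\theta_n(x)$ equals $k\Psi_x(t,\hat c_n(x))$, and $\Psi_x(t,c_n(x))=R[\xi_{t,\omega_n(x)}](x)$. The operator $c\,\partial_c$ acts on $\psi$ as $v\partial_v-\gamma\partial_\gamma$. The bounds in the proof of Lemma 1 therefore give, for $c,c'\ge2$ and $j=0,1$,

$$|\partial_t^j\Psi_x(t,c)|\le CN(x),\qquad|\partial_t^j\Psi_x(t,c)-\partial_t^j\Psi_x(t,c')|\le CN(x)|\ln(c/c')|. \tag{9}$$

*Part (i).* Let $\epsilon_n=\tau_n+\delta_n$. Since $\epsilon_n\ge h^\eta$, the set of all $(x/h,t,\omega)$ has an $\epsilon_n$-net with $e^{O(L)}$ points. Let $\xi$ be $\iota$, $\xi_{t,\omega}$ or $\partial_t\xi_{t,\omega}$. Bernstein's inequality and (4) give $S[\xi^{\pm C\epsilon_n}]=\int\xi+O_{\mathbb P}(\epsilon_n)$ uniformly on the net.

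With probability tending to one, each unit lattice cube near $\mathcal X/h$ carries at most $4k$ points of $\Pi$. These fields then have bounded Lipschitz constants in $y$. Lemmas 1(i) and 2 now yield

$$\sup_{x,\xi}\Big|R[\xi](x)-\int\xi\Big|=O_{\mathbb P}(\epsilon_n). \tag{10}$$

The same net argument, with mesh $h^\eta$ and $nh^p/L\to\infty$, gives

$$\sup_{\mathcal X}|\hat f/f-1|=O_{\mathbb P}\big(\sqrt{L/(nh^p)}+h^\eta\big). \tag{11}$$

By (8), $\hat c_n-c_n=O_{\mathbb P}(\epsilon_n)$ uniformly. By (9) and (10), both $\Psi_x(t,\hat c_n(x))$ and $\Psi_x(t,c_n(x))$ converge in probability to $m_1(t)$, together with their derivatives, uniformly in $(x,t)$.

The function $m_1$ has a single zero, at $t=1$, and $m_1'<0$. With probability tending to one, the two functions therefore have unique zeros, denoted $\hat t(x)$ and $\tilde t(x)$. They change sign there from positive to negative, and their slopes are below $m_1'/2$ on a fixed neighbourhood of $1$. Hence $\hat\theta_n=\hat t\theta_n$. Since $m_1(1;\omega)=0$, (9) and (10) give, uniformly in $x$,

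$$|\hat t-1|+|\tilde t-1|=O_{\mathbb P}(\epsilon_n),\qquad|\hat t-\tilde t|\le C|\hat c_n-c_n|/\bar c_n. \tag{12}$$

*Part (ii).* Choose of the order of $e^L$ points $x_l\in\mathcal X$ with disjoint windows. For a small fixed $\epsilon$, consider the independent events

$$E_l=\{S[\xi_0^{-\epsilon}](x_l/h)>\epsilon,\ S[\iota^{+\epsilon}](x_l/h)\le3\}.$$

By Cramér's theorem, (4) and (5), the first condition has probability at least $e^{-C\epsilon^2k}$ for large $n$. The second fails with probability at most $e^{-k/C}$. Neither constant depends on $\epsilon$. As $k=O(L)$, we can fix $\epsilon$ so that $\mathbb P(E_l)\ge e^{-L/2}$. Then some $E_l$ occurs with probability tending to one.

At that point $x=x_l$, Lemma 2 and (9) give $\Psi_x(1,c_n(x))>\epsilon$ and $\epsilon/C\le N(x)\le3$. By (8) and (11), $\hat c_n(x)/c_n(x)\to1$. By (9), $\Psi_x(t,\hat c_n(x))>0$ on a fixed neighbourhood of $t=1$. The criterion (2) is thus strictly decreasing near $\theta_n(x)$ and has no minimizer there.

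The final equivalence follows by passing to subsequences. □

### Proof of Theorem 2

Suppose first that ($\mathcal W$) holds at $x$ with some $\delta_n\to0$. The proof of Lemma 2 does not use the smoothness of $K$. Fixed finite nets in $(t,\omega)$ and Chebyshev's inequality give (10) at $x$ with $o_{\mathbb P}(1)$, and $\hat f(x)/f(x)=1+o_{\mathbb P}(k^{-1/2})$.

As before, $\hat t(x)\to1$ in probability, and the slopes converge. If also $N(x)=1+O_{\mathbb P}(k^{-1/2})$, then (8), (9) and the mean value theorem give

$$\sqrt k\,\{\hat t(x)-1\}=\frac{\sqrt k\,\Psi_x(1,c_n(x))+o_{\mathbb P}(1)}{|m_1'|+o_{\mathbb P}(1)}. \tag{13}$$

*Part (a).* The bound on $N(x)$ follows from Lemma 2 and (4). The two variables $\sqrt k\,S[\xi_{1,\omega_n(x)}^{\pm\delta_n}](x/h)$ have means $o(1)$, variances tending to $\kappa_2m_2$ and jumps $O(k^{-1/2})$. Both converge to $N(0,\kappa_2m_2)$. They enclose $\sqrt k\,\Psi_x(1,c_n(x))$, so (13) proves the claim.

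*Part (b).* Write $c=c_n(x)$, $\theta=\theta_n(x)=\theta(x)$ and $b=b(c;x)$. Since $0\le D_\rho(\lambda)\le\ln\lambda$, ($\mathcal R$) implies that $V(\cdot;x)$ is eventually continuous and strictly increasing. So $u_n=V(c;x)$. Given $X=x$ and $Z>1$, we can write $Y=V(c+E;x)$ with $E$ standard exponential. Then

$$\frac{c\ln Z}{\theta}=c\ln(1+E/c)+\frac b\theta\,cD_\rho(1+E/c)(1+o(1)). \tag{14}$$

The first term has density $q_{1/c}$. Also, $cD_\rho(1+E/c)$ lies in $[0,E]$ and tends to $E$.

Consider the law of $-\ln\bar G(Z;c,\theta)$ on $\{Z>1\}$ given $X=x'$, multiplied by $e^c$. By (14) and ($\mathcal M$), its Laplace transform tends to $1/(1+a)$ for $a\in[0,a_0]$, uniformly in $x'\in x-h\Omega$. The continuity theorem and Pólya's theorem give ($\mathcal W$) at $x$ with some $\delta_n\to0$. Moreover, $N(x)$ has mean $1+O(h^\eta+\Phi_n)$ and variance $O(1/k)$. Hence (13) holds.

The derivative $\partial_v\psi$ is bounded and continuous, and $\mathbb E[E\psi_0'(E)]=|m_1'|$. By (14) and dominated convergence,

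$$\mathbb E[\psi(c\ln Z/\theta;\theta,1/c)\mid X=x,Z>1]=(|m_1'|+o(1))\,b/\theta.$$

This score is a linear combination, with bounded coefficients, of four bounded non-negative functions. Each of them is a multiple of an integrand in ($\mathcal M$). Consequently

$$\mathbb E\Psi_x(1,c)=(|m_1'|+o(1))\,b/\theta+O(h^\eta+\Phi_n).$$

Finally, $\Psi_x(1,c)$ is a sum of i.i.d. terms of size $O(1/k)$, and $k\operatorname{Var}\Psi_x(1,c)\to\kappa_2m_2$ by ($\mathcal W$). Lyapunov's theorem and (13) finish the proof. □

### Proof of Lemma 3

We drop the index from $\xi_n$ and $\mu_n$. Let $s>0$ solve $\Lambda_\xi'(s)=\mu$, and put

$$r^2=ks^2\Lambda_\xi''(s),\qquad\Xi(y)=ks\{S[\xi](y)-\mu\}.$$

By (5), $s\to0$ and $r^2\sim ks^2\kappa_2\int\xi^2\sim2J_n$. In particular $r\to\infty$ and $r=o(\sqrt k)$.

*Step 1: one point.* Define $d\tilde{\mathbb P}=e^{\Xi(0)+J_n}d\mathbb P$. Under $\tilde{\mathbb P}$, $\Pi$ is Poisson with intensity $k\,e^{sK(-T)\xi(U)}$. The variable $\Xi(0)$ then has mean $0$ and variance $r^2$.

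The mean of $\nabla\Xi(0)$ and its covariance with $\Xi(0)$ vanish, since they are integrals of gradients of compactly supported functions. Its covariance matrix is $r^2(\Gamma+o(1))$.

Split $\Pi$ into $\lceil k\rceil$ i.i.d. Poisson processes. This writes $(\Xi(0),\nabla\Xi(0))/r$ as a sum of i.i.d. centred vectors with third moments $O(k^{-3/2})$. The Berry–Esseen error is thus $O(k^{-1/2})=o(1/r)$. For convex $A\subset\mathbb R^p$ and $\mathcal N\sim N(0,\Gamma)$, we obtain

$$\begin{aligned}\mathbb P(\Xi(0)>0,\ \nabla\Xi(0)/r\in A)&=e^{-J_n}\int_0^\infty e^{-z}\,\tilde{\mathbb P}(0<\Xi(0)\le z,\ \nabla\Xi(0)/r\in A)\,dz\\&=\frac{e^{-J_n}}{r\sqrt{2\pi}}\{\mathbb P(\mathcal N\in A)+o(1)\}.\end{aligned} \tag{15}$$

Let $\mathbb P^*=\mathbb P(\cdot\mid\Xi(0)>0)$. Then $\nabla\Xi(0)/r\rightsquigarrow\mathcal N$ under $\mathbb P^*$, and $\mathbb P^*\le Cr\tilde{\mathbb P}$.

*Step 2: a lattice.* For $y$ in a fixed bounded set, let $\Xi_2(y)=\Xi(y)-\Xi(0)-y\cdot\nabla\Xi(0)$. By ($\mathcal K$), this is a Poisson integral over a bounded set, with integrand $O(s\|y\|^2)$.

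Put $\varrho(y)=\|K(\cdot+y)-K\|_2^2/(2\kappa_2)$. Then $\varrho(y)\sim y^\top\Gamma y/2$ at the origin, and $\varrho(y)\ge\|y\|^2/C$ on bounded sets. Expanding the tilted intensity as $k\{1+sK\xi+O(s^2)\}$ gives

$$\tilde{\mathbb E}\,\Xi_2(y)=-ks^2\kappa_2\varrho(y)\int\xi^2+O(ks^3\|y\|^2)=-r^2\varrho(y)(1+o(1)).$$

By Bernstein's inequality, $\Xi_2(y)$ deviates from this mean by more than $r^{3/2}\|y\|^2$ with $\tilde{\mathbb P}$-probability at most $2e^{-r/C}$.

Fix $\epsilon\in(0,1]$ and let $\mathcal L=(\epsilon/r)\mathbb Z^p$. A bounded set contains $O(r^p)$ lattice points. With $\mathbb P^*$-probability tending to one, therefore, uniformly over those points $y=\epsilon l/r$,

$$\Xi(y)-\Xi(0)=\epsilon\,l\cdot\nabla\Xi(0)/r-r^2\varrho(\epsilon l/r)(1+o(1)).$$

The quantity $r^2\varrho(\epsilon l/r)$ is at least $\epsilon^2\|l\|^2/C$, and it tends to $\epsilon^2l^\top\Gamma l/2$ for fixed $l$. By tightness of $\nabla\Xi(0)/r$, only finitely many $l$ can compete with the origin.

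Consider any subset of $\mathcal L$ that lies in the bounded set and contains all lattice points with $\|y\|\le r^{-1/2}$. The $\mathbb P^*$-probability that the origin maximizes $\Xi$ over this subset, strictly or weakly, tends to

$$\mathbb P(l\cdot\mathcal N\le\epsilon\,l^\top\Gamma l/2\text{ for all }l\in\mathbb Z^p)=\mathbb P(\Gamma^{-1}\mathcal N\in\epsilon\mathcal V).$$

Here $\mathcal V$ is the Voronoi cell of $\mathbb Z^p$ for the inner product given by $\Gamma$, a bounded polytope of volume one.

Now sum over the possible maximizers in $\mathcal L\cap D$ and use stationarity. Strict maximizers give a lower bound and weak maximizers an upper bound. Points within $r^{-1/2}$ of the boundary of $D$ form a vanishing fraction. With (15), this gives

$$\mathbb P\Big(\max_{\mathcal L\cap D}\Xi>0\Big)\sim|D|\,\epsilon^{-p}\,\mathbb P(\Gamma^{-1}\mathcal N\in\epsilon\mathcal V)\,\frac{r^{p-1}e^{-J_n}}{\sqrt{2\pi}}. \tag{16}$$

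As $\epsilon\to0$, $\epsilon^{-p}\mathbb P(\Gamma^{-1}\mathcal N\in\epsilon\mathcal V)\to(2\pi)^{-p/2}\sqrt{\det\Gamma}$. Since $r^2\sim2J_n$, this proves the lower bound of the lemma.

*Step 3: between lattice points.* Let $\bar\Xi$ be the multilinear interpolant of $\Xi$ on $\mathcal L$. Under $\mathbb P$, $\Xi(y)-\bar\Xi(y)$ is a centred Poisson integral over a bounded set, with integrand $O(s\epsilon^2/r^2)$. For fixed $B$ and large $n$, Bernstein's inequality gives

$$\mathbb P(\Xi(y)-\bar\Xi(y)>B\epsilon^2)\le e^{-B^2r^2/C},$$

with $C$ independent of $B$ and $\epsilon$.

Outside an event of probability $e^{-k}=o(e^{-J_n})$, at most $Ck$ points of $\Pi$ contribute near $D$. Both $\Xi$ and $\bar\Xi$ then have Lipschitz constant $O(sk)$. On a net of mesh $1/k$ they are determined up to $O(s)=o(1)$, and such a net has $O(k^p)=e^{O(r^2)}$ points. Hence there is $B$, independent of $\epsilon$, with

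$$\mathbb P\Big(\sup_D(\Xi-\bar\Xi)>2B\epsilon^2\Big)=o(e^{-J_n}). \tag{17}$$

Let $D'$ be a slightly larger concentric cube. Outside the event in (17), $\sup_D\Xi>0$ implies that $S[\xi]$ exceeds $\mu'=\mu-2B\epsilon^2/(ks)$ on $\mathcal L\cap D'$. Since $\partial_\mu J(\xi,\mu)=s$, convexity gives $J_n-2B\epsilon^2\le kJ(\xi,\mu')\le J_n$.

Apply (16) to $\mu'$ and $D'$, keeping the same lattice; the corresponding $r$ changes only by a factor $1+o(1)$. Letting $\epsilon\to0$ and $D'\downarrow D$ gives the upper bound. □

### Proof of Theorem 3

Since $\sqrt k\,h^\eta\to0$, we have $\ln k=O(L)$. We first prove the result for $\tilde W_n(x)=kI(\tilde t(x);\omega_n(x))$ and its signed parts $\tilde W_n^\pm$.

*Step 1: one cube.* By Lemma 1(iii), $(t-1)\sqrt{I_2(t;\omega)}$ is smooth with positive derivative near $t=1$. So there are $t_-(x)<1<t_+(x)$ with

$$kI(t_\pm(x);\omega_n(x))=d_n+z_\pm(x),\qquad t_\pm(x)-1\sim\pm\sigma\sqrt2\,\tau_n.$$

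They are Lipschitz functions of $\omega_n(x)$ and $\{(d_n+z_\pm(x))/k\}^{1/2}$. By the proof of Theorem 1, with probability tending to one, for all $x$,

$$\tilde W_n^\pm(x)>d_n+z_\pm(x)\iff R[\pm\xi_{t_\pm(x),\omega_n(x)}](x)>0. \tag{18}$$

Let $D$ be a cube of fixed side that meets $\mathcal X/h$. Choose $x_D\in hD\cap\mathcal X$ and put $\zeta_\pm=\pm\xi_{t_\pm(x_D),\omega_n(x_D)}$. On $hD\cap\mathcal X$, both $\omega_n$ and $t_\pm$ vary by $O(\delta_n)+o(1/\sqrt{kL})$.

By Lemmas 1 and 2 there is $\epsilon_n'=o(1/\sqrt{kL})$ such that the sum in (18) lies between $S[\zeta_\pm^{-\epsilon_n'}](x/h)$ and $S[\zeta_\pm^{+\epsilon_n'}](x/h)$. Let $\bar\zeta_\pm$ denote either the lower or the upper brackets. By (4), (5) and (6),

$$\int\bar\zeta_\pm\sim-\sqrt{2\kappa_2m_2}\,\tau_n,\qquad\bar\zeta_\pm\to\pm\xi_0\text{ in }L^2,\qquad kJ(\bar\zeta_\pm,0)=d_n+z_\pm(x_D)+o(1).$$

Lemma 3 applies along any sequence of such cubes, by stationarity. Hence, uniformly in the position of $D$,

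$$\mathbb P\Big(\sup_DS[\bar\zeta_\pm]>0\Big)\sim\tfrac12|D|\,h^pe^{-z_\pm(x_D)}. \tag{19}$$

The two events in (19) occur together with probability $o(h^p)$. To see this, apply (17) with $\epsilon=1$. Outside an event of probability $o(h^p)$, their intersection implies

$$S[\bar\zeta_+](y)+S[\bar\zeta_-](y')>-C/\sqrt{kL}$$

for one of $O(L^p)$ pairs of lattice points. The left side has mean $-(2+o(1))\sqrt{2\kappa_2m_2}\,\tau_n$. Because $K\ge0$ and $\int\bar\zeta_+\bar\zeta_-<0$, its variance is at most $(2+o(1))\kappa_2m_2/k$. Bernstein's inequality bounds the probability for each pair by $e^{-(2+o(1))L}$, which proves the claim.

*Step 2: all cubes.* Fix an integer $m$ and tile $\mathbb R^p$ by cubes of side $m+2$. In each tile contained in $\mathcal X/h$, take the concentric cube of side $m$. The bracketing fields on different inner cubes are independent. By Step 1, for either choice of brackets, the probability of no exceedance on these cubes tends to

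$$\exp\Big\{-\Big(\frac m{m+2}\Big)^p\frac12\int_{\mathcal X}(e^{-z_+}+e^{-z_-})\Big\}.$$

The rest of $\mathcal X/h$ is covered by at most $(2p/m+o(1))h^{-p}$ unit cubes. By (19), the probability of an exceedance there is at most $C/m+o(1)$. Letting $m\to\infty$ proves the theorem for $\tilde W_n$.

*Step 3: the estimation of $c_n$.* By (12), the smoothness of $I_2$ and $L=O(\bar c_n)$, uniformly in $x$,

$$|W_n-\tilde W_n|\le O_{\mathbb P}\big(\sqrt{kL}/\bar c_n\big)\,|\hat c_n-c_n|\le O_{\mathbb P}(1)\,|\hat c_n-c_n|/\tau_n. \tag{20}$$

By (8), (10) and (11), this is $O_{\mathbb P}(1)$ uniformly. We show that it is $o_{\mathbb P}(1)$ on the set where $\tilde W_n>d_n-B$, for every fixed $B$. The error in (11) is $o_{\mathbb P}(\tau_n)$, so it suffices to prove that $N-1=o_{\mathbb P}(\tau_n)$ on that set.

Take $z_\pm=-B$ in Step 1, and fix $\epsilon>0$ and $\lambda\ne0$. Suppose that $\tilde W_n^\pm(x)>d_n-B$ and $\lambda\{N(x)-1\}>|\lambda|\epsilon\tau_n$. Then by (18),

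$$R[\pm\xi_{t_\pm(x),\omega_n(x)}+\lambda\iota](x)>\lambda+|\lambda|\epsilon\tau_n.$$

On a unit cube, bound this sum by the field of the upper bracket of $\zeta_\pm+\lambda\iota$. As $\int\xi_0=0$, the second moment of the bracket tends to $m_2+\lambda^2$. By (5), the exponent $J_n$ in Lemma 3 satisfies

$$\frac{J_n}{L}\to\frac{(\sqrt{2\kappa_2m_2}+|\lambda|\epsilon)^2}{2\kappa_2(m_2+\lambda^2)}.$$

This limit exceeds one when $|\lambda|$ is small. A union bound over $O(e^L)$ unit cubes and both signs of $\lambda$ proves the claim.

Thus $W_n-\tilde W_n$ is uniformly bounded in probability, and negligible wherever either statistic is within a bounded distance of $d_n$ or above it. At such points $\hat t-1$ and $\tilde t-1$ have the same sign, by (12). The limit found in Step 2 is continuous under constant shifts of $z_\pm$, so it also holds for $W_n^\pm$. □

### Proof of Corollary 1

By Lemma 1(iii), $W_n(x;\theta)\ge k/C>d_n+z$ for $\theta$ outside a fixed small neighbourhood of $\hat\theta_n(x)$. Inside it, the map

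$$\theta\mapsto(t-1)\sqrt{I_2(t;\theta,1/\hat c_n(x))},\qquad t=\hat\theta_n(x)/\theta,$$

is strictly decreasing, and $I_2\to1/(2\sigma^2)$ as $t\to1$ and $\gamma\to0$. Together with Theorem 3, this gives (i) and (ii).

For (iii), the mean value theorem gives, uniformly in $x$,

$$W_n(x;\theta_n^*(x))-W_n(x)=\lambda(x)\,\frac{\hat t(x)-1}{\sigma\sqrt2\,\tau_n}+o_{\mathbb P}(1).$$

This is uniformly bounded in probability. Where $W_n^\pm>d_n-B$, it equals $\pm\lambda(x)+o_{\mathbb P}(1)$. Apply Theorem 3 with $z_\pm=z\mp\lambda$. □

### Proof of Corollary 2

By Lemma 1(iii), $W_n^*-W_n=W_n^*(\hat t-1)(\chi+o_{\mathbb P}(1))$ uniformly. This is $O_{\mathbb P}(\sqrt{L^3/k})$ everywhere. Where $W_n^\pm>d_n-B$, it equals $\pm(\sigma\chi+o_{\mathbb P}(1))\sqrt{2L^3/k}$.

If $\nu<\infty$, apply Theorem 3 with $z_\pm=z\mp\sigma\chi\sqrt{2\nu}$.

Let $\nu=\infty$ and $\chi\ne0$. By Theorem 3, with probability arbitrarily close to one for large $B$, there is a point where $W_n>d_n-B$ and $\hat t-1$ has the sign of $\chi$. At that point $W_n^*-d_n\to\infty$. Finally, $\sigma^2(\omega)=\sigma^2+O(\gamma)$, so using $\sigma^2$ changes $W_n^*$ by only $O_{\mathbb P}(L/\bar c_n)=O_{\mathbb P}(1)$. □

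### Proof of Proposition 1

Let $\delta=\delta_n^0+\bar b(\bar c_n)$ for the target $\theta$, and $\delta=\delta_n^0$ for the local coefficient. In both cases $\delta\ge h^\eta$, and $\theta_n$ is Hölder with exponent $\eta$, uniformly in $n$.

Fix $x$, and put $c=c_n(x)=\bar c_n+O(1)$, $\vartheta=\theta_n(x)$ and $u^\circ=V(c;x)$. Write $\bar G(y)=\bar G(y;c,\vartheta)$, using the same formula for $y<1$. All bounds below are uniform in $x$ and in $\|x'-x\|\le H/2$.

For $-1\le z\le\ln(1/\delta)$,

$$\ln\frac{V(c+z;x')}{u^\circ}-\vartheta\ln\Big(1+\frac zc\Big)=\ln\frac{V(c;x')}{V(c;x)}+\int_c^{c+z}\{\theta(x')+b(t;x')-\vartheta\}\frac{dt}t.$$

The first term on the right is $O(H^\eta\ln c)$. The expression in braces is $O(H^\eta+\bar b(\bar c_n))$ for the target $\theta$, and $O(H^\eta+\bar b(\bar c_n)|z|/c)$ for the local coefficient. The right side is therefore $O(\delta(1+z^2)/c)$. It follows that

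$$\bar G\big(V(c+z;x')/u^\circ\big)=\exp\{-z+O(\delta(1+|z|^3))\}=e^{-z}+O(\delta).$$

For large arguments, $V(\cdot;x')$ is continuous and strictly increasing, so $e^c\bar F(V(c+z;x');x')=e^{-z}$. Beyond $z=\ln(1/\delta)$, both quantities are $O(\delta)$ by monotonicity. Also $e^{c_n(x')-c}=1+O(H^\eta)$ and $e^c\varepsilon_n=O(\delta)$. Hence

$$e^{c_n(x')}\bar F_n(yu^\circ;x')=\bar G(y)+O(\delta)\quad\text{whenever }\bar G(y)\le2. \tag{21}$$

It remains to replace $u^\circ$ by $u_n(x)$. Use the variables $U_i$ of Lemma 2. For $a\le2$, the number of $i$ with $\|X_i-x\|\le H/2$ and $U_i<a$ is binomial with mean $ja$.

Approximate these cubes from inside and outside by cubes on a grid of mesh $\delta H$. This requires $e^{O(L)}$ cubes. Since $j\delta^2\ge L$, Bernstein's inequality shows the following for a large constant $C_1$. With probability tending to one, for all $x$, the count is below $j$ at $a=1-C_1\delta$ and above $j$ at $a=1+C_1\delta$.

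By (7) and (21), $y_n=u_n(x)/u^\circ$ then satisfies $\bar G(y_n)=1+O(\delta)$, and hence $y_n^{1/\vartheta}=1+O(\delta)$. For $y\ge1$,

$$\bar G(yy_n)=\bar G(y_n)\,\bar G(y)^{y_n^{1/\vartheta}}=\bar G(y)+O(\delta).$$

As $H/2\ge h$, applying (21) at $yy_n$ gives ($\mathcal W$). □
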